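\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SP}{\#\mathrm{P}}
\newcommand{\First}{\mathtt{First}}
\newcommand{\Last}{\mathtt{Last}}
\newcommand{\Succ}{\mathtt{Succ}}
\newcommand{\Pad}{\mathtt{Pad}}

\begin{document}
\title{The Price of Projectivity in\\ Markov Logic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A relational model is projective if its distribution on a small domain is the marginal of its distribution on every larger domain. The known projective fragments of Markov Logic Networks (MLNs) are very restrictive, and projectivity is commonly taken to exclude features such as transitivity. We show that, once latent predicates are allowed, projectivity costs asymptotically one nat of log-likelihood per domain element. For every vocabulary and every $d$, we construct a single quantifier-free MLN that is exactly projective on the observed predicates. On every world of every size $n$, its log-likelihood is at most $n+o(n)$ below that of any MLN with $d$ variables per formula, even one fitted to that very world. For non-unary vocabularies and $d\ge3$, no projective family of any kind has a smaller leading term. Without latent predicates, the loss is a constant per ground atom. The proof rests on an exact characterization, in terms of $\SP$, of the full-support families that MLNs with latent predicates represent. Exactness uses one hard formula. With a finite weight instead, the KL divergence across domain sizes is super-exponentially small, uniformly in the size of the larger domain.
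\end{abstract}

\section{Introduction}
A relational dataset usually covers a small part of a population whose size is unknown. A model fitted to such data is most useful if it is \emph{projective}, i.e., if the distribution that it assigns to $n$ individuals does not depend on how many others exist. Markov Logic Networks (MLNs) \cite{RD} and exponential random graph models rarely have this property \cite{SR,JS18}, and their known projective fragments cannot express a rule such as ``friends of friends are friends''. This raises a quantitative question: \emph{how much of the fit of an expressive MLN must be given up to obtain a projective one?}

Chen, Weitk\"amper and Malhotra \cite{CWM} proposed to look for MLNs that are arbitrarily expressive and yet nearly projective, and to judge them by their log-likelihood on larger domains. They bound the KL divergence between the distributions that an MLN induces on $n$ elements from domains of sizes $n+m$ and $n$. Their bound, $\log\Delta$, is reduced by shrinking the weights. However, it grows at least linearly in $m$ unless it vanishes, and shrinking the weights also removes the interactions that one wanted to model.

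In this paper, we answer the question for MLNs with latent predicates, where projectivity is required of the distribution on the observed predicates. Theorem~\ref{th:main} gives a single exactly projective MLN that competes with all MLNs of a given arity, for all weights and all domain sizes at once. Its loss in log-likelihood on a world of size $n$ is at most $n+o(n)$, whereas the log-likelihood of a dense binary relation is typically of order $n^2$. Theorem~\ref{th:lower} shows that every projective family loses $n-O(\log n)$. Theorem~\ref{th:soft} removes the hard formula from our construction, and replaces $\log\Delta$ by $\delta e^{-n^c}$ for any prescribed $\delta$ and $c$.

The main tool is Theorem~\ref{th:capture}. It states that a family with full support is represented exactly by a quantifier-free MLN with latent predicates and rational potentials if and only if it is proportional to $1+g$ for some $g\in\SP$. Finally, Theorem~\ref{th:full} treats the stricter requirement that the latent predicates be projective too. For graphs, one such MLN still matches every dense exponential random graph model up to $o(n^2)$.

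\section{Related work}
Shalizi and Rinaldo \cite{SR} characterized the projective exponential families. Jaeger and Schulte identified projective fragments of relational languages \cite{JS18}, and represented all projective families by measurable functions of continuous latent variables \cite{JS20}. For finite logical languages, the existing descriptions lead to block models. This is the case for two-variable MLNs \cite{MS} and for generalized probabilistic logic programs \cite{W22}. Another line of work adapts the weights to the domain size \cite{DA,KWDS,W21}, and Koponen \cite{Kop} studies the asymptotics of fixed weights.

Saluja et al.\ \cite{SST} showed that first-order formulas over ordered structures capture $\SP$, and that universal formulas do not. Cozman and Mau\'a \cite{CM} give a related result for directed models. Existential quantifiers can be eliminated exactly with negative potentials \cite{VMD,BVGS}, and complex weights also increase expressivity \cite{Kuz}, but neither is available in an MLN. Closest to our Lemma~\ref{lem:count} is the work of Jaeger \cite{Jae}, who simulates existential quantifiers approximately, with weights that depend on the domain size. Buchman and Poole \cite{BP} ask when a conditional distribution can be added to an MLN without disturbing it, and prove negative results for several variants of the formalism.

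In contrast to these works, our elimination of quantifiers is exact up to normalization, and uses one fixed MLN with non-negative potentials. We combine it with three classical ideas: enumerative coding \cite{Cov}, the comparison of sampling with and without replacement \cite{DF}, and bits with limited independence \cite{Jof}. Blow-ups of relational examples were used across domain sizes in \cite{KWDS}. Our lower bound adapts the counting argument of Pippenger and Golumbic \cite{PG} for induced cycles.

\section{Background}
\subsection{Basic Definitions}
We write $[n]=\{1,\dots,n\}$ and $(N)_n=N(N-1)\cdots(N-n+1)$. Logarithms are natural unless a base is given, and $\mathbf 1[\cdot]$ is an indicator.

\subsection{First-Order Logic}
A \emph{vocabulary} is a finite non-empty set of predicates of positive arity. Formulas may use equality, but no constants or function symbols. We fix a vocabulary $\R$ of \emph{observed} predicates, with largest arity $r$. There are $\nu(n)$ ground atoms over the domain $[n]$. A \emph{world} assigns a truth value to each of them, and $\Omega^{(n)}$ is the set of these worlds. In the \emph{empty} world all atoms are false.

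The restriction of $\omega$ to a set $I$ of elements is $\omega\downarrow I$. For $\eta\in\Omega^{(N)}$ and any map $f:[n]\to[N]$, let $f^*\eta\in\Omega^{(n)}$ be the world in which $R(x_1,\dots,x_k)$ holds if and only if $R(f(x_1),\dots,f(x_k))$ holds in $\eta$. A function on worlds is \emph{invariant} if it agrees on isomorphic worlds.

\subsubsection{Families of Probability Distributions}
A \emph{family} $Q$ consists of an invariant distribution $Q^{(n)}$ on $\Omega^{(n)}$ for each $n\ge1$. It has \emph{full support} if every world has positive probability. We write $Q^{(N)}\downarrow[n]$ for the law of $\omega\downarrow[n]$ under $Q^{(N)}$.

\begin{definition}[Projectivity \cite{JS20}]
A family $Q$ is projective if $Q^{(N)}\downarrow[n]=Q^{(n)}$ whenever $n\le N$.
\end{definition}

\subsection{Counting Complexity}
Worlds are encoded by their truth tables, so polynomial time means time polynomial in $n$. Let $1+\SP$ be the class of functions $1+g$ with $g\in\SP$.

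\begin{remark}\label{rem:sum}
Let $t(\omega,z)$ be a non-negative integer computable in polynomial time, where $z$ ranges over the bit strings of some polynomial length. Then $\sum_z t(\omega,z)$ is in $\SP$. If some $z$ with $t(\omega,z)\ge1$ can be found from $\omega$ in polynomial time, then the sum is in $1+\SP$, since we can decrease that term by one.
\end{remark}

We use the following counting version of Fagin's theorem \cite{SST}. \emph{For every $g\in\SP$ there are a vocabulary $\mathcal U$ and a first-order sentence $\chi$ over $\R\cup\{<\}\cup\mathcal U$ such that $g(\omega)$ is the number of interpretations $u$ of $\mathcal U$ with $(\omega,<,u)\models\chi$, where $<$ is the natural order.} The free element variables allowed in \cite{SST} can be replaced by unary predicates. The finitely many worlds of size one can be treated by a case distinction in $\chi$, with further unary predicates.

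\section{Markov Logic with Latent Predicates}
An MLN $\Phi$ is a finite set of pairs $(\phi_i,a_i)$, where $\phi_i$ is quantifier-free and $a_i\in\mathbb R\cup\{\infty\}$. Formulas of weight $\infty$ are \emph{hard}. A world is \emph{valid} if it satisfies all groundings of all hard formulas. If a valid world of size $n$ exists, then
\[
P^{(n)}_\Phi(\omega)\;\propto\;\mathbf 1[\omega\text{ is valid}]\,
\exp\Bigl(\sum_{a_i<\infty}a_i\,\#(\phi_i,\omega)\Bigr),
\]
where $\#(\phi_i,\omega)$ counts the true groundings of $\phi_i$. We only consider sizes at which this is defined. The \emph{arity} of $\Phi$ is the largest number of variables in one of its formulas.

An MLN \emph{over $\R$} uses only observed predicates. An MLN \emph{with latent predicates} uses a larger vocabulary. In that case $P_\Phi^{(n)}$ denotes the marginal on $\Omega^{(n)}$, obtained by summing over all \emph{expansions} of an observed world to the latent predicates. We call $P_\Phi$ the \emph{observed family}.

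For a subsample $\omega\in\Omega^{(n)}$ of a domain of size $n+m$, the appropriate likelihood is $P_\Phi^{(n+m)}\downarrow[n](\omega)$ \cite{CWM}. It equals $P_\Phi^{(n)}(\omega)$ for every $m$ as soon as the observed family is projective. We measure the cost of this property as follows.

\begin{definition}[Regret]
The regret of a family $Q$ at size $n$ is
\[
\mathrm{reg}_d(Q,n)=\sup_{\Phi,\omega}\ \log\frac{P_\Phi^{(n)}(\omega)}{Q^{(n)}(\omega)},
\]
where $\Phi$ ranges over the MLNs over $\R$ of arity at most $d$, and $\omega$ over the worlds with $P_\Phi^{(n)}(\omega)>0$.
\end{definition}

Here the formulas and weights of $\Phi$ may depend on $n$ and on $\omega$. A bound on the regret therefore covers every method of structure learning, regularization or rescaling within arity $d$. Latent predicates are needed for small regret, whether or not one asks for projectivity.

\begin{proposition}\label{prop:nolatent}
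Let $d\ge r$. For every $d'$ there is a $\kappa>0$ such that $\mathrm{reg}_d(P_\Psi,n)\ge\kappa\,\nu(n)$ for all $n$ and all MLNs $\Psi$ over $\R$ of arity at most $d'$.
\end{proposition}
\begin{proof}
Let $B_p$ make all atoms independently true with probability $p\in(0,1)$. This is an MLN of arity $r$. We may assume that $P_\Psi^{(n)}$ is positive, as the regret is otherwise infinite. A grounding of a formula of $\Psi$ mentions at most $\nu(d')$ distinct atoms. Hence $u(p)=-\mathbb E_{B_p}[\log P_\Psi^{(n)}]/\nu(n)$ is a polynomial of degree at most $\nu(d')$. With $H$ the binary entropy,
\[
0\le u(p)-H(p)=\frac{KL(B_p\|P_\Psi^{(n)})}{\nu(n)}\le\frac{\mathrm{reg}_d(P_\Psi,n)}{\nu(n)}.
\]
Since $H$ is not a polynomial, its uniform distance $\kappa$ from this finite-dimensional space of polynomials is positive. \qed
\end{proof}

\section{Exact Representation Across Domain Sizes}
In this section, we determine which full-support families are observed families of MLNs. The difficulty is that validity passes to substructures. Quantifier-free formulas can describe a computation along a successor relation, but they cannot prevent links of that relation from being absent. Making such broken computations rare would not give exact projectivity. We instead make their total contribution a known constant, and then compensate for it.

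\begin{lemma}\label{lem:count}
For every invariant $g\in\SP$ there is a hard formula $\psi$ with latent predicates such that every $\omega\in\Omega^{(n)}$ has exactly $c_n(1+g(\omega))$ valid expansions, where $c_n>0$ depends only on $n$.
\end{lemma}
\begin{proof}
Let $g'(\omega)=1+2^{n+1}g(\omega)$. This function is in $\SP$, so it has a description by some $\mathcal U$ and $\chi$ as above. As $g'$ is invariant, the description is correct for every linear order on $[n]$. Write $\chi$ in prenex form $\mathsf Q_1x_1\cdots\mathsf Q_qx_q\,\theta(x_1,\dots,x_q)$, with $q\ge1$. The formula $\psi$ is the conjunction of four groups of formulas. All predicates outside $\R$, including those in $\mathcal U$, are latent.

\smallskip\noindent\emph{Frame.} We require that $<$ is a strict linear order, and that
\begin{gather*}
\First(y)\to\neg(z<y),\qquad \Last(y)\to\neg(y<z),\\
\Succ(x,y)\to\bigl(x<y\wedge\neg(x<z\wedge z<y)\bigr).
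\end{gather*}
Given the order, exactly $n+1$ atoms of these three predicates may be true: $\First$ at the minimum, $\Last$ at the maximum, and $\Succ$ at the consecutive pairs. We call them \emph{links}. Each of the $2^{n+1}$ sets of links is allowed. The frame is \emph{complete} if all links are true.

\smallskip\noindent\emph{Evaluation.} We use $j$-ary predicates $A_j$ for $1\le j\le q$ and $B_j$ for $1\le j<q$, and let $B_q$ abbreviate $\theta$. Let $\circ_j$ be $\vee$ if $\mathsf Q_j$ is existential, and $\wedge$ otherwise. With $\mathbf x$ a tuple of $j-1$ variables, the rules are
\begin{align}
\First(y)&\to\bigl(A_j(\mathbf x,y)\leftrightarrow B_j(\mathbf x,y)\bigr),\label{e1}\\
\Succ(z,y)&\to\bigl(A_j(\mathbf x,y)\leftrightarrow (A_j(\mathbf x,z)\circ_j B_j(\mathbf x,y))\bigr),\label{e2}\\
\Last(y)&\to\bigl(B_{j-1}(\mathbf x)\leftrightarrow A_j(\mathbf x,y)\bigr)\qquad(j\ge2).\label{e3}
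\end{align}

\noindent\emph{Pads.} For each $U\in\mathcal U$ we use a predicate $\Pad_U$ with one more argument than $U$, and the rules
\begin{align}
\First(y)&\to\Pad_U(\mathbf x,y),\label{p1}\\
\Succ(z,y)&\to\bigl(\Pad_U(\mathbf x,z)\leftrightarrow\Pad_U(\mathbf x,y)\bigr),\label{p2}\\
\Last(y)&\to\bigl(\Pad_U(\mathbf x,y)\leftrightarrow A_1(y)\bigr).\label{p3}
\end{align}

\noindent\emph{Doubling.} For each rule in \eqref{e1}--\eqref{p3}, let $\gamma$ be its premise and $\mathbf v$ the list of all variables of the rule. We add a new predicate $D$ and the formula $D(\mathbf v)\to\gamma$. Call a grounding of a rule \emph{active} if its premise is true. The doubling predicates multiply the number of expansions by two for each active grounding.

\smallskip
We now count. Fix $\omega$, the order, the set of links, and an interpretation $u$ of $\mathcal U$. Let $\alpha$ be the number of ground atoms of the predicates $A_j$ and $B_j$, and $\mu$ the number of ground atoms of $\mathcal U$.

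List the $\alpha$ atoms in the order $A_q,B_{q-1},A_{q-1},\dots,B_1,A_1$, sorting the atoms of each $A_j$ by their last argument under $<$. Every active grounding of \eqref{e1}--\eqref{e3} defines one atom from earlier atoms and the fixed data, and no atom is defined twice. If $k$ groundings are active, there are thus $2^{\alpha-k}$ solutions. With doubling there are exactly $2^\alpha$, whatever the frame. If the frame is complete, then all $\alpha$ atoms are determined. Downward induction on $j$ shows that $B_j$ then expresses $\mathsf Q_{j+1}x_{j+1}\cdots\mathsf Q_qx_q\,\theta$, and that $A_1(\max)$ is the truth value of $\chi$.

Fix one of these solutions and a ground atom $U(\mathbf x)$. Consider the path whose $n+2$ nodes are the constant ``true'', the $n$ atoms $\Pad_U(\mathbf x,y)$ in increasing order of $y$, and the already fixed atom $A_1(\max)$. Its edges correspond to the links, and a true link forces its two endpoints to agree. If $k\le n$ links are true, the path falls into $n+2-k$ pieces, and its two ends lie in different pieces. There are then $2^{n-k}$ solutions, or $2^n$ with doubling, regardless of $A_1(\max)$. If the frame is complete, the count with doubling is $2^{n+1}$ when $\chi$ holds, and zero otherwise.

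The $\mu$ paths have disjoint sets of unknowns. Summing over $u$, the links and the order, the number of valid expansions is
\[
n!\,2^\alpha\Bigl((2^{n+1}-1)\,2^\mu\,2^{n\mu}+g'(\omega)\,2^{(n+1)\mu}\Bigr)
= n!\,2^{\alpha+(n+1)(\mu+1)}\bigl(1+g(\omega)\bigr).
\]
\qed
\end{proof}

The summand $1$ reflects a general property of quantifier-free MLNs with full support.

\begin{lemma}\label{lem:ramsey}
If every observed world has a valid expansion under an MLN, then a valid expansion can be computed in polynomial time.
\end{lemma}
The proof is a standard application of structural Ramsey theory, and is given in the appendix.

\begin{theorem}\label{th:capture}
For a family $Q$ with full support, the following are equivalent.
\begin{enumerate}
\item[(a)] $Q$ is the observed family of an MLN with latent predicates in which $e^{a_i}$ is rational for every finite weight $a_i$.
\item[(b)] $Q$ is the observed family of an MLN with latent predicates that consists of one hard formula.
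\item[(c)] There is a $g\in\SP$ such that $Q^{(n)}(\omega)\propto1+g(\omega)$ for each $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $g$ in (c) is invariant, so Lemma~\ref{lem:count} gives (b). Clearly (b) implies (a). Assume (a), write $e^{a_i}=p_i/q_i$ with positive integers $p_i,q_i$, and let $\phi_i$ have $k_i$ variables. Then $Q^{(n)}(\omega)$ is proportional to the sum, over the valid expansions $\omega'$ of $\omega$, of the positive integers
\[
\prod_{a_i<\infty}p_i^{\#(\phi_i,\omega')}\,q_i^{\,n^{k_i}-\#(\phi_i,\omega')}.
\]
By Lemma~\ref{lem:ramsey} and Remark~\ref{rem:sum}, this sum is in $1+\SP$. \qed
\end{proof}

\begin{example}
Consider the infinite relational model \cite{Kemp} for one binary predicate, with concentration parameter one and uniformly distributed link probabilities:
\[
Q^{(n)}(\omega)=\sum_{\pi}\frac{\prod_{B\in\pi}(|B|-1)!}{n!}
\prod_{B,B'\in\pi}\frac{e_{BB'}!\,(|B||B'|-e_{BB'})!}{(|B||B'|+1)!}.
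\]
Here $\pi$ ranges over the partitions of $[n]$, and $e_{BB'}$ counts the true atoms in $B\times B'$. Multiplying by $n!\,(2n^2)!$ makes every term a positive integer. This nonparametric model is therefore exactly the observed family of a finite, quantifier-free MLN.
\end{example}

Lemma~\ref{lem:count} also gives a general positive answer to the question of \cite{BP}, when hard formulas and latent predicates are permitted.

\begin{corollary}
Split $\R$ into $\R_0$ and $\R_1$. Let $K(\omega_1\mid\omega_0)=(1+g(\omega_0,\omega_1))/z_n$ be a conditional distribution, where $g\in\SP$ is invariant and $z_n$ depends only on $n$. There is a hard formula whose addition to any MLN $\Phi_0$ over $\R_0$, with any weights, yields the observed family $P_{\Phi_0}^{(n)}(\omega_0)\,K(\omega_1\mid\omega_0)$.
\end{corollary}
\begin{proof}
The formula of Lemma~\ref{lem:count} multiplies the weight of $(\omega_0,\omega_1)$ by $c_nz_nK(\omega_1\mid\omega_0)$. \qed
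\end{proof}

\section{Domain-Size Generalization}
We now construct a projective family with small regret to which Theorem~\ref{th:capture} applies. The natural candidate picks a finite world and samples its elements with replacement. Its probabilities at size $n$, however, depend on worlds of all sizes, so we cannot count them exactly. We therefore hide each world under a random mask that is uniform on every small set of atoms. Large worlds then have no influence at all on small samples, while the mask is still empty sufficiently often.

Fix $d\ge1$, $\varepsilon\in(0,1)$ and an integer $s>1/\varepsilon$. The \emph{profile} $\tau(\eta)$ of $\eta\in\Omega^{(N)}$ lists, for each $k\in[d]$ and each $\sigma\in\Omega^{(k)}$, the number of injections $f:[k]\to[N]$ with $f^*\eta=\sigma$. It has a fixed number $L$ of entries, each at most $N^d$. Let $\mathcal C(N,\tau)$ consist of the worlds of size $N$ with profile $\tau$, together with the empty world of size $N$.

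The profile determines $\#(\phi,\eta)$ for every quantifier-free $\phi$ with at most $d$ variables. An MLN $\Phi$ over $\R$ of arity at most $d$ thus gives equal probability to worlds with equal profiles, and so
\begin{equation}\label{eq:class}
P_\Phi^{(N)}(\eta)\le\frac{2}{|\mathcal C(N,\tau(\eta))|}.
\end{equation}

For each \emph{level} $i\ge1$, put
\begin{gather*}
M_i=8^i,\qquad t_i=2^{\lceil i/s\rceil},\qquad \ell_i=\lceil\log_2\nu(M_i)\rceil,\\
J_i=[2^i]\times\{0,\dots,2^{di+1}-1\}^L.
\end{gather*}
Represent the field with $2^{\ell_i}$ elements by bit strings, using the lexicographically first irreducible polynomial. Number the atoms over $[M_i]$ lexicographically by distinct field elements. A \emph{mask} is obtained from a uniformly random polynomial of degree less than $t_i$ over this field, by giving each atom the first bit of the value of the polynomial at its number. By interpolation, any $t_i$ bits of the mask are independent and fair \cite{Jof}. All of its bits are zero with probability at least $2^{-t_i\ell_i}$.

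\begin{definition}\label{def:Q}
Let $Q^{(n)}$ be the law of the output of the following procedure.
\begin{enumerate}
\item Choose a level $i\ge1$ with probability $2^{-i}$.
\item Choose $(N,\tau)$ uniformly from $J_i$, and then $\eta$ uniformly from $\mathcal C(N,\tau)$.
\item Let $b:[M_i]\to[N]$ be reduction modulo $N$. Let $\xi\in\Omega^{(M_i)}$ be the atomwise exclusive or of $b^*\eta$ and an independent mask.
\item Choose $f:[n]\to[M_i]$ uniformly, and output $f^*\xi$.
\end{enumerate}
\end{definition}

The first three steps do not depend on $n$, and the values of $f$ are independent and identically distributed given $\xi$. Hence $Q$ is a projective family.

\begin{proposition}\label{prop:dom}
There is a constant $C=C(\R,d,\varepsilon)$ such that, for every MLN $\Phi$ over $\R$ of arity at most $d$, all $n\le N$ and all $\omega\in\Omega^{(n)}$,
\[
Q^{(n)}(\omega)\ \ge\ \exp\Bigl(-\frac{n^2}{N}-CN^\varepsilon\Bigr)\,P_\Phi^{(N)}\downarrow[n](\omega).
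\]
\end{proposition}
\begin{proof}
Choose $i\ge1$ with $N\le2^i\le2N$. Fix $\eta\in\Omega^{(N)}$ and an injection $h:[n]\to[N]$. By \eqref{eq:class}, the procedure chooses the level $i$, the pair $(N,\tau(\eta))$, the world $\eta$ and the zero mask with probability at least
\[
2^{-i}\,|J_i|^{-1}\cdot\tfrac12P_\Phi^{(N)}(\eta)\cdot2^{-t_i\ell_i}.
\]
Each fibre of $b$ has at least $M_i/N-1$ elements, and $N^2\le M_i/2$. So $b\circ f=h$ has conditional probability at least $N^{-n}(1-N/M_i)^n\ge N^{-n}/2$. In that case the output is $h^*\eta$.

These events are disjoint for different pairs $(\eta,h)$. By invariance, for each of the $(N)_n$ injections $h$, the law of $h^*\eta$ under $P_\Phi^{(N)}$ is $P_\Phi^{(N)}\downarrow[n]$. Summing gives
\[
Q^{(n)}(\omega)\ \ge\ \frac{2^{-i-t_i\ell_i-2}}{|J_i|}\cdot\frac{(N)_n}{N^n}\cdot P_\Phi^{(N)}\downarrow[n](\omega).
\]
The numbers $i$, $\ell_i$ and $\log|J_i|$ are $O(\log 2N)$, and $t_i\le4N^{1/s}$. As $1/s<\varepsilon$, the first factor is at least $\exp(-CN^\varepsilon)$. For the second, Bernoulli's inequality gives $1-j/N\ge(1-j/n)^{n/N}$ for $0\le j<n$. Therefore $(N)_n/N^n\ge(n!/n^n)^{n/N}\ge e^{-n^2/N}$. \qed
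\end{proof}

\begin{proposition}\label{prop:sharp}
There is a $g\in\SP$ such that $Q^{(n)}(\omega)\propto1+g(\omega)$ for each $n$.
\end{proposition}
\begin{proof}
Let $I=1+s\lceil\log_2\nu(n)\rceil$, so that $2^I$ is polynomially bounded in $n$.

\smallskip\noindent\emph{Levels above $I$.} Here $t_i\ge\nu(n)$. Condition on all choices except the mask. The fibres of $f$ form a partition $\pi$ of $[n]$, say with $j$ blocks. The output depends only on the $\nu(j)\le t_i$ atoms of $\xi$ over the image of $f$, and these are independent fair bits. It is thus uniform on the $2^{\nu(j)}$ worlds that \emph{respect} $\pi$, meaning that the truth of an atom depends only on its predicate and the blocks of its arguments.

At level $i$, a given partition with $j$ blocks arises with probability $(M_i)_j/M_i^n$. The levels above $I$ therefore contribute $\sum_\pi\lambda_{|\pi|}\mathbf 1[\omega\text{ respects }\pi]$ to $Q^{(n)}(\omega)$, where
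\[
\lambda_j=2^{-\nu(j)}\sum_{i>I}2^{-i}\,\frac{(8^i)_j}{8^{in}}>0.
\]
Expand $(M)_j=\sum_{l=1}^jc_{j,l}M^l$, and put $q_l=2\cdot8^{n-l}$. Summing the geometric series,
\[
\lambda_j=2^{-\nu(j)}\sum_{l=1}^j\frac{c_{j,l}}{q_l^{\,I}(q_l-1)}.
\]
Hence $\lambda_1,\dots,\lambda_n$ are rational numbers computable in polynomial time.

\smallskip\noindent\emph{Levels up to $I$.} We need a common denominator for the sizes of the sets $\mathcal C(N,\tau)$, without computing these sizes. A \emph{table} selects one world from $\mathcal C(N,\tau)$ for every $i\le I$ and every $(N,\tau)\in J_i$. Let $\Gamma_n$ be the set of tables. A table has polynomially many entries, each of polynomial size. Since $d$ is fixed, profiles can be computed in polynomial time, and so membership in $\Gamma_n$ can be decided in polynomial time.

Step 2 is equivalent to drawing a uniform table $T$ in advance and reading $\eta$ from it. Given $T$, all remaining choices at levels up to $I$ are made exactly with a string $z$ of $p(n)$ fair bits, for a polynomial $p$. Indeed, the level takes at most $I$ coin tosses, and $|J_i|$, $2^{t_i\ell_i}$ and $M_i^n$ are powers of two with polynomially bounded exponents. Let $\mathrm{out}(T,z)$ be the resulting output, or a special symbol if the level exceeds $I$. It is computable in polynomial time.

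\smallskip
Let $E$ be $2^{p(n)}$ times the product of the denominators of $\lambda_1,\dots,\lambda_n$. Then
\[
E\,|\Gamma_n|\,Q^{(n)}(\omega)=\sum_{T\in\Gamma_n}\Bigl(\sum_z\frac{E}{2^{p(n)}}\mathbf 1[\mathrm{out}(T,z)=\omega]
+\sum_\pi E\lambda_{|\pi|}\mathbf 1[\omega\text{ respects }\pi]\Bigr).
\]
The factor $E|\Gamma_n|$ depends only on $n$. Each term on the right is a non-negative integer computable in polynomial time. The term given by the table of empty worlds and the partition into singletons is positive for every $\omega$. Remark~\ref{rem:sum} completes the proof. \qed
\end{proof}

We can now state our main result.

\begin{theorem}\label{th:main}
For every vocabulary $\R$, every $d\ge1$ and every $\varepsilon\in(0,1)$, there are a constant $C$ and an MLN $\Phi^*$ with latent predicates, consisting of one hard quantifier-free formula, such that the following hold for all $n\ge1$ and $m\ge0$.
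\begin{enumerate}
\item[(i)] $P_{\Phi^*}^{(n+m)}\downarrow[n]=P_{\Phi^*}^{(n)}$.
\item[(ii)] For every MLN $\Phi$ over $\R$ of arity at most $d$, and every $\omega\in\Omega^{(n)}$,
\[
-\log P_{\Phi^*}^{(n)}(\omega)\le-\log P_\Phi^{(n+m)}\downarrow[n](\omega)+\frac{n^2}{n+m}+C(n+m)^\varepsilon.
\]
\end{enumerate}
In particular, $\mathrm{reg}_d(P_{\Phi^*},n)\le n+Cn^\varepsilon$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:sharp} and Theorem~\ref{th:capture}, the projective family $Q$ of Definition~\ref{def:Q} is the observed family of one hard formula. Part (ii) is Proposition~\ref{prop:dom} with $N=n+m$. \qed
\end{proof}

The MLN $\Phi^*$ is chosen without knowing $\Phi$, $n$ or $m$. For $d\ge3$, its competitors include transitivity with any weight. Competitors with a fixed set of latent predicates are covered as well: apply the theorem to the enlarged vocabulary and sum over expansions. The bound also controls the prediction of an unseen population from a subsample.

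\begin{corollary}
Let $\omega$ be drawn from $P_\Phi^{(N)}$, where $\Phi$ is an MLN over $\R$ of arity at most $d$. For every $n\le N$,
\[
\mathbb E\,\log\frac{P_\Phi^{(N)}(\omega\mid\omega\downarrow[n])}{P_{\Phi^*}^{(N)}(\omega\mid\omega\downarrow[n])}\le N+CN^\varepsilon.
\]
\end{corollary}
\begin{proof}
By the chain rule, the left side is at most $KL(P_\Phi^{(N)}\|P_{\Phi^*}^{(N)})$, which is at most the regret. \qed
\end{proof}

If $r\ge2$ and $n\le N/2$, the excess loss per unseen atom is thus $O(1/N)$. We next show that the leading term of the regret cannot be improved by any projective model, whether or not it is an MLN.

\begin{theorem}\label{th:lower}
Let $r\ge2$ and $d\ge3$. Every projective family $Q$ satisfies
\[
\mathrm{reg}_d(Q,n)\ge n-\tfrac32\log n-3\qquad\text{for all }n\ge2.
\]
\end{theorem}
\begin{proof}
Take $R\in\R$ of arity at least two, and view $S(x,y):=R(x,y,\dots,y)$ as a directed graph. Let $\mathcal A\subseteq\Omega^{(n)}$ be the set of worlds in which this graph is exactly the cycle $1\to2\to\dots\to n\to1$.

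Let $V=\sum_x\bigl((\mathrm{outdeg}(x)-1)^2+(\mathrm{indeg}(x)-1)^2\bigr)$. Up to an additive constant, $V$ is a linear combination of the counts of $S(x,y)$, $S(x,y)\wedge S(x,z)$ and $S(y,x)\wedge S(z,x)$. Hence the weight function $e^{-aV}$ defines an MLN $\Phi$ of arity three. As $a\to\infty$, the graph becomes uniform on the $n!$ graphs of permutations. For large $a$ we thus have $P_\Phi^{(n)}(\mathcal A)\ge1/(e\,n!)$.

To bound $Q^{(n)}(\mathcal A)$ we argue as in \cite{PG}. Fix $\eta\in\Omega^{(N)}$. Choose $x_1$ uniformly from $[N]$, and for $j=1,\dots,n-1$ choose $x_{j+1}$ uniformly from
\[
X_j=\{y: S(x_j,y)\text{ and }\neg S(x_i,y)\text{ for all }i<j\},
\]
stopping if this set is empty. The sets $X_j$ are disjoint, so $\prod_j|X_j|\le(N/(n-1))^{n-1}$. Every injection $h$ with $h^*\eta\in\mathcal A$ is therefore produced, as the tuple $(h(1),\dots,h(n))$, with probability at least $(n-1)^{n-1}/N^n$. Consequently there are at most $N^n/(n-1)^{n-1}$ such injections.

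By projectivity and invariance, their expected number under $Q^{(N)}$ is $(N)_n\,Q^{(n)}(\mathcal A)$. Letting $N\to\infty$ gives $Q^{(n)}(\mathcal A)\le(n-1)^{-(n-1)}$. Some $\omega\in\mathcal A$ must then satisfy
\[
\frac{P_\Phi^{(n)}(\omega)}{Q^{(n)}(\omega)}\ge\frac{(n-1)^{n-1}}{e\,n!}\ge e^{n-3}n^{-3/2},
\]
where we used $(n-1)^{n-1}\ge n^{n-1}/e$ and $n!\le n^{n+1/2}e^{1-n}$. \qed
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} show that the optimal regret of a projective family is $n+o(n)$, and that an MLN attains it. The MLNs of \cite{CWM} have finite weights only. This restriction costs very little.

\begin{theorem}\label{th:soft}
For every $\delta\in(0,1]$ and every $c\ge1$ there is an MLN $\Psi$ with latent predicates, consisting of one quantifier-free formula with a fixed finite weight, such that for all $n$, $m$ and $\omega\in\Omega^{(n)}$,
\[
\Bigl|\log\frac{P_\Psi^{(n+m)}\downarrow[n](\omega)}{P_\Psi^{(n)}(\omega)}\Bigr|\le\delta e^{-n^c},
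\qquad
KL\bigl(P_\Psi^{(n+m)}\downarrow[n]\,\big\|\,P_\Psi^{(n)}\bigr)\le\delta e^{-n^c}.
\]
Moreover, $\Psi$ satisfies Theorem~\ref{th:main}(ii) with $C+1$ in place of $C$.
\end{theorem}
\begin{proof}
Let $\psi$ be the formula of $\Phi^*$, with $h$ latent predicates. Let $k\ge c$ be an integer that bounds their arities. Give the weight $a=h+1+\log(2/\delta)$ to $\psi\wedge y_1=y_1\wedge\dots\wedge y_k=y_k$, where the $y_j$ are new variables. Up to a factor depending only on $n$, an expansion that violates $v$ groundings of $\psi$ has weight $e^{-avn^k}$.

Each observed world has at most $2^{hn^k}$ expansions, and at least one of them has $v=0$. Those with $v\ge1$ therefore increase its total weight by a factor of at most $1+\rho_n$, where $\rho_n=(\delta/2)e^{-n^k}$. It follows that $|\log(P_\Psi^{(n)}(\omega)/P_{\Phi^*}^{(n)}(\omega))|\le\rho_n$, which gives the last claim. Apply this estimate at size $n+m$, marginalize, and use Theorem~\ref{th:main}(i). The first expression in the statement is then at most $\rho_{n+m}+\rho_n\le\delta e^{-n^c}$. Averaging gives the bound on the KL divergence. \qed
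\end{proof}

\section{Projectivity on All Predicates}
So far, projectivity has concerned the observed predicates, which are all that the likelihood involves. One may also ask that the joint distribution of observed and latent predicates be projective. We show that the loss per atom can still vanish, against a smaller class of competitors.

Here the observed worlds are simple graphs. For fixed graphs $H_1,\dots,H_k$, consider the dense exponential random graph models \cite{CD}
\[
P_\beta^{(n)}(G)=\frac{e^{F(G)}}{Z},\qquad F(G)=n^2\sum_{j}\beta_j\,t(H_j,G),
\]
where $t$ is the homomorphism density. As in Domain-Size Aware MLNs \cite{DA}, the scaling keeps the influence on each edge bounded.

We use two standard facts about the normalized cut distance \cite{FK,Lov}. By weak regularity, for every $K\ge2$ each graph has a partition into at most $K$ classes whose block averages are at distance $O(1/\sqrt{\log K})$ from its adjacency matrix. By the counting lemma, $t(H,\cdot)$ is Lipschitz in this distance, with constant the number of edges of $H$.

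\begin{theorem}\label{th:full}
There is an MLN $\Phi^\circ$ with latent predicates and hard formulas that is projective on all of its predicates and has the following property. For all $H_1,\dots,H_k$ and $A>0$ there is a $C$ such that
\[
\log P_{\Phi^\circ}^{(n)}(G)\ge\log P_\beta^{(n)}(G)-\frac{Cn^2}{\sqrt{\log n}}
\]
for all $n\ge2$, all graphs $G$ on $[n]$, and all $\beta\in[-A,A]^k$.
\end{theorem}
\begin{proof}
Let $T$ be a rooted binary tree with unordered children and leaves $\{0\}\cup[n]$. It has $n$ inner nodes. Let $v(x)$ be the lowest common ancestor of $x$ and $0$. Let $X_T$ be the disjoint union of the two-element subsets of $[n]$ and the unordered pairs of inner nodes, with repetition allowed. Then $|X_T|=\binom n2+\binom{n+1}2=n^2$. A \emph{configuration} is such a tree together with a linear order $\prec$ on $X_T$. Its graph has the edge $\{x,y\}$ if and only if $\{x,y\}\prec\{v(x),v(y)\}$.

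\smallskip\noindent\emph{Encoding.} A tree is determined by the ternary relation recording which two of any three leaves are closest. The relations that arise from rooted binary trees are defined by finitely many universal axioms, those of binary $C$-relations \cite{AN}. Inner nodes are named by pairs of distinct leaves. Whether two pairs name the same node depends only on the subtree spanned by their leaves, so this is a quantifier-free condition.

Elements of $X_T$ are thus named by tuples of at most four leaves, and $\prec$ is given by finitely many predicates on names. Universal sentences express that $\prec$ is independent of the choice of names, that it is a linear order, and that it determines the edges as above. Occurrences of $0$ are absorbed into predicates of lower arity, and all unused atoms are required to be false. With these sentences as hard formulas, the valid worlds correspond bijectively to the configurations.

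\smallskip\noindent\emph{Projectivity.} Restricting a valid world on $[n+1]$ to $[n]$ removes one leaf and its parent, and restricts the order. Conversely, a new leaf can be inserted into $T$ in $2n+1$ ways, on an edge or above the root, as in R\'emy's algorithm \cite{Rem}. The order can then be extended in $((n+1)^2)!/(n^2)!$ ways. All configurations have the same number of extensions, so the uniform distributions are projective.

\smallskip\noindent\emph{Likelihood.} Take a weakly regular partition of $G$ into at most $K=\lceil\sqrt n\rceil$ non-empty classes, of sizes $n_j$. Let $P'$ draw edges independently, each with the empirical edge density of its pair of classes. Its matrix of edge probabilities differs from the block averages by $O(n)$ in total. The counting lemma gives $\mathbb E_{P'}F\ge F(G)-O(n^2/\sqrt{\log n})$, as non-injective maps contribute only $O(n)$. The entropy of $P'$ equals $-\log P'(G)$. By the Gibbs variational inequality, $\log Z\ge\mathbb E_{P'}F-\log P'(G)$. Hence
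\[
\log P_\beta^{(n)}(G)\le\log P'(G)+O(n^2/\sqrt{\log n}).
\]

There are $(2n-1)!!\le2^nn!$ trees. By hanging a tree on each class from the path between the root and $0$, we obtain at least $\prod_j(n_j-1)!$ trees in which the fibres of $v$ are the classes. Since $n!/\prod_jn_j!\le K^n$ and $\prod_jn_j\le2^n$, these trees have total probability at least $(4K)^{-n}$.

Given such a tree, generate $\prec$ by independent uniform values in $[0,1]$. A pair of classes with $u$ vertex pairs, of which $w$ are edges of $G$, contributes the factor
\[
\int_0^1\theta^w(1-\theta)^{u-w}\,d\theta=\frac{1}{(u+1)\binom uw}\ge\frac1{n^2}\max_\theta\,\theta^w(1-\theta)^{u-w}.
\]
Therefore $P_{\Phi^\circ}^{(n)}(G)\ge(4K)^{-n}n^{-2K^2}P'(G)=e^{-O(n\log n)}P'(G)$. \qed
\end{proof}

\section{Conclusion}
We have shown that projectivity and expressivity are compatible in Markov logic with latent predicates. One MLN, exactly projective on the observed predicates, matches the log-likelihood of all MLNs of a given arity up to asymptotically one nat per domain element, and no projective family does better. This follows from an exact description of the full-support families that quantifier-free MLNs represent.

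These are results about representation. The networks are large, and we make no claim about efficient inference. The guarantees concern the log-likelihood of whole worlds, and do not imply that individual query probabilities are close. It remains open whether Theorem~\ref{th:main} holds exactly with finite weights, and whether it holds with projectivity on all predicates.

\section*{Appendix}
We regard worlds as ordered by the natural order. A \emph{copy} of one world in another is an induced substructure that is isomorphic to it by an order-preserving map. The Ramsey theorem for ordered structures \cite{AH,NR} states the following. \emph{For all worlds $A$ and $B$ and every finite set of colours, there is a world $C$ such that every colouring of the copies of $A$ in $C$ admits a copy of $B$ in which all copies of $A$ have the same colour.} The proof below is the usual extraction of a canonical rule from this theorem; see \cite{BoPi}.

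\begin{proof}[of Lemma~\ref{lem:ramsey}]
Let $k$ bound the arity of the MLN and the arities of all its predicates. Call an observed world \emph{small} if it has at most $k$ elements. Let $B$ contain a copy of every small world. Apply the Ramsey theorem successively, once for each small world $A$, with the expansions of $A$ as colours. This yields a world $C$ such that any simultaneous colouring admits a copy of $B$ that is monochromatic for each small $A$.

By assumption, $C$ has a valid expansion. Colour every copy of a small world by the expansion induced on it, and take a copy of $B$ as above. For each small $A$, let $\mathrm{ex}(A)$ be the common colour of its copies there. This expansion is valid, because validity passes to substructures. The rule $\mathrm{ex}$ also commutes with restriction, because a copy of $A$ in $B$ contains copies of all substructures of $A$.

Now let $\omega$ be any observed world. Give each latent atom the value that it has in $\mathrm{ex}(\omega\downarrow I)$, where $I$ is the set of its arguments. This takes polynomial time, as $\mathrm{ex}$ is a fixed finite table. Since the rule commutes with restriction, the resulting expansion agrees with $\mathrm{ex}(\omega\downarrow J)$ on every non-empty set $J$ of at most $k$ elements. Every grounding of a hard formula lies within such a set, so the expansion is valid. \qed
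\end{proof}
\end{document}
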